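# Semantic Cluster Unary Losses from Pairwise Similarity: Optimal Distortion in General Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unary losses compare each hashcode with cluster centers and so avoid enumerating pairs and triplets. The Unary Upper Bound of Zhang, Li and Zhang needs class labels, and they asked for a unary loss that needs only pairwise similarity. We construct one.

Take any unweighted similarity graph on $n$ items with minimum degree $\delta\ge1$, and an integer $1\le t\le\log_2 n$. In randomized polynomial time we give each item $O(n^{1/t}\log^4n)$ weighted labels, using $O((n/\delta)n^{1/t}\log^4n)$ labels in all. The resulting sum of item-to-center distances is an upper bound on the sum of distances between similar items. At the best centers it is larger by a factor of only $O(t)$. The same labels work for all codes in all metric spaces. They also give a unary upper bound on Lipschitz triplet losses, with gap $O(t)$ times the mean distance of similar pairs, provided each item is drawn as a negative with probability at most a constant times its share of the total degree.

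The trade-off is optimal for general metrics. With $nL$ distance terms and $\ln^5n\le L\le n$, the best worst-case factor is $\Theta(\log n/\log L)$ with centers and $\Theta((\log n/\log L)^2)$ without them.

## I. Introduction

Supervised hashing learns codes under which similar items are close. Pairwise and triplet losses express this goal directly, but they can have quadratically or cubically many terms. A unary loss introduces auxiliary centers and lets each item interact only with those centers.

Zhang, Li and Zhang [1] connected the two approaches. When similarity means sharing a label, every comparison can be passed through the center of a label, and the triangle inequality turns the triplet loss into a unary upper bound. Their argument works for any distance. They left open the case in which the supervision only says which pairs are similar.

In that case there may be no classes to recover. Similarity need not be transitive, and the similarity graph may have large degree and no short cycles. One can cluster the current codes, but such a clustering describes a single embedding, while training searches over many. We want labels that depend only on the graph and remain accurate for every embedding.

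### A. Our Proposal

We show that every similarity graph has such labels if an item may carry several of them. Each label is a large, dense cluster whose members are joined by many short paths. These paths may leave the cluster. They are spread so evenly over the graph that no metric can stretch the clusters without stretching the similar pairs.

The contributions are the following.

1. For every unweighted graph we construct a unary loss with $O(n^{1+1/t}\log^4n)$ terms that approximates the sum of similar-pair distances within $O(t)$ in every metric. The number of centers is $n/\delta$ up to the same overhead. For balanced classes, $n/\delta$ is essentially the number of classes (Theorem 1).
2. We obtain a Unary Upper Bound for the triplet loss from pairwise similarity alone, under a bound on the frequency of each negative (Theorem 2).
3. For budgets of $\ln^5n$ to $n$ terms per item, we determine the optimal distortion in general metrics up to constants. Without centers it is the square of what centers achieve (Theorem 3).
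4. As a consequence, every network with polynomially bounded capacities has a multicommodity flow sparsifier of quality $O(1/\varepsilon)$ with $n^{1+\varepsilon}\operatorname{polylog}n$ edges. It also has one of quality $O(\log n/\log\log n)$ with $n\operatorname{polylog}n$ edges (Corollary 1).

Section II reviews earlier work. Section III states the upper bounds, Section IV gives the construction, and Section V compares losses with and without centers. Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

*1) Unary Losses.* Proxy-NCA [2] bounds ranking losses using proxies, with an error that depends on how well the proxies approximate the embedding. The bounds of [1] and of Do *et al.* [3] use one center per given label. Our passage from triplets to centers is the one in [1]. The new part is the construction of the labels and its guarantee for all embeddings.

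*2) Sparsification.* Cut sparsifiers [4], [5] preserve sums of Hamming or Euclidean distances within $1+\varepsilon$ using nearly linearly many pairs. They do not provide a small set of centers. For general metrics, combining them with the flow-cut gap [6] gives two-sided distortion $O(\log^2n)$. This is the best earlier bound of nearly linear size that we know. A single tree gives $O(\log^2n\log\log n)$ [7], and polynomially many trees give $O(\log n)$ [8].

Barhum, Goldreich and Shraibman [9] studied the complete graph, where distortion $\Theta(t)$ takes $n^{1+\Theta(1/t)}$ pairs. Work on vertex flow sparsifiers [10], [11], [12] limits the number of auxiliary vertices but permits quadratically many edges between terminals.

*3) Covers and Routing.* For one known metric, sparse covers [13] and the bunches of Thorup and Zwick [14] give about $n^{1/t}$ centers per item and stretch $O(t)$. Theorem 1 achieves this order with memberships chosen before the metric is known.

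Length-constrained expanders [15], flow emulators [16] and router decompositions [17] are the closest tools. They provide short routes at the price of a superconstant congestion factor. We borrow from [8], [16] the use of multiplicative weights to turn length guarantees into congestion guarantees. Our deletion of edges to make closeness robust is in the spirit of [15]. We also use density-maximal subgraphs, from which Tomon [18] obtains robust paths of length $O(t\log t)$. Lemma 1 reaches length $O(t)$ by working with a smallest dense cluster inside such a subgraph.

## III. Unary Upper Bound for Pairwise Similarity

### A. Revisiting Pairwise and Triplet Losses

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$, $m$ edges and minimum degree $\delta\ge1$. Adjacent items are similar. Codes $h_i$ and centers $c_s$ lie in an arbitrary metric space, whose distance is written $|x-y|$ as in [1]. The pairwise loss is
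$$P(h)=\sum_{ij\in E}|h_i-h_j|.$$

A *surrogate* $U(h,c)$ is a nonnegative linear combination of distances among the codes and centers. Its summands are its *terms*. It is *unary* if every term joins a code to a center, and *center-free* if every term joins two codes. It has *distortion* $q$ if, for every metric space and all codes in it,
$$P(h)\le\inf_cU(h,c)\le qP(h).\tag{1}$$

As in [1], let $g(a,b)\ge0$ be nondecreasing in $a$, nonincreasing in $b$, and 1-Lipschitz in each. The hinge triplet loss is an example. Draw a uniform ordered similar pair $(i,j)$ and then a negative $k$, by any rule satisfying
$$\Pr[k=v]\le\beta\,\frac{\deg(v)}{2m}\qquad(v\in V).\tag{2}$$
Uniform triplets on a regular graph have $\beta=1$. The triplet loss is
$$\mathcal L_{\rm tri}(h)=\mathbb E\,g(|h_i-h_j|,|h_i-h_k|).$$

### B. Unary Upper Bound for the Pairwise Loss

Our labels are sets of edges. Write $\deg_F(i)$ for the number of edges of $F$ at $i$.

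**Theorem 1.** *For every integer $1\le t\le\log_2n$ there are sets $F_1,\dots,F_K\subseteq E$ and an integer $M\ge1$ with the following properties.*

1. *Every edge lies in at least $M/2$ of the sets.*
2. *Every label set $Y_i=\{s:\deg_{F_s}(i)>0\}$ has size $O(n^{1/t}\log^4n)$, and $K=O((n/\delta)n^{1/t}\log^4n)$.*
3. *With $a_{is}=2\deg_{F_s}(i)/M$, the unary loss*
$$U(h,c)=\sum_{i=1}^n\sum_{s\in Y_i}a_{is}|h_i-c_s|\tag{3}$$
*has distortion $q=O(t)$. The upper bound in (1) holds with centers chosen among the codes.*

*The implied constants are absolute, and the sets can be found in randomized polynomial time.*

Equation (3) is a weighted form of the multilabel cluster term of [1]. The theorem is proved in Section IV.

### C. Unary Upper Bound for the Triplet Loss

Given a random triplet, draw $s$ uniformly among the sets containing the edge $ij$. Draw a uniform edge at $k$, and draw $s'$ uniformly among the sets containing that edge. Let $p_{iss'}$ be the joint law of $(i,s,s')$. It does not depend on the codes. Define
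$$\mathcal L_u(h,c)=\sum_{i=1}^n\sum_{s\in Y_i}\Big[\sum_{s'=1}^Kp_{iss'}\,g(|h_i-c_s|,|h_i-c_{s'}|)+\frac{3+\beta}{2m}\,a_{is}|h_i-c_s|\Big].\tag{4}$$
The contribution of item $i$ depends only on its distances to the $K$ centers.

**Theorem 2.** *Assume (2), and let $q=O(t)$ be as in Theorem 1. For all codes in every metric space,*
$$\mathcal L_{\rm tri}(h)+\frac{P(h)}m\ \le\ \inf_c\mathcal L_u(h,c)\ \le\ \mathcal L_{\rm tri}(h)+(2+\beta)\,q\,\frac{P(h)}m.$$

*Proof.* Replacing $h_j$ by $c_s$ and $h_k$ by $c_{s'}$ changes $g$ by at most $|h_j-c_s|+|h_k-c_{s'}|$. By property 1 and (2), each item $v$ and label $r$ satisfy
$$\Pr[j=v,\ s=r]\le\frac{a_{vr}}{2m},\qquad\Pr[k=v,\ s'=r]\le\frac{\beta a_{vr}}{2m}.$$
So the part of (4) involving $g$ differs from $\mathcal L_{\rm tri}$ by at most $(1+\beta)U/(2m)$. Hence
$$\mathcal L_{\rm tri}+U/m\le\mathcal L_u\le\mathcal L_{\rm tri}+(2+\beta)U/m.$$
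Now apply (1). ∎

In particular, over any family of hash functions, a minimizer of (4) minimizes $\mathcal L_{\rm tri}+P/m$ within a factor $(2+\beta)q$.

### D. Weighted Extension

Suppose the edges have weights in $[1,\omega]$. Round them up to powers of two and apply Theorem 1 to each weight class, ignoring isolated items. Adding the results gives a unary loss of distortion $O(t)$ for the weighted pairwise loss. Its coefficients can be read as capacities.

**Corollary 1.** *Let $G$ be an undirected network on $n$ vertices with capacities in $[1,\omega]$, and let $1\le t\le\log_2n$ be an integer. There is a bipartite network $H$ between $V$ and auxiliary vertices, with $O(n^{1+1/t}\log^4n\log(2\omega))$ edges, such that:*

- *every multicommodity demand on $V$ routable in $G$ is routable in $H$;*
- *every multicommodity demand on $V$ routable in $H$ is routable in $G$ with congestion $O(t)$.*

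*Proof.* By flow duality [19], a demand $b$ is fractionally routable exactly when $\sum b_{uv}d(u,v)\le\sum_e\mathrm{cap}(e)d(e)$ for every pseudometric $d$ on the vertices of the network. The first claim follows from $P\le U$. For the second, extend a pseudometric on $V$ by placing the centers optimally, and use $\inf_cU\le O(t)P$. ∎

## IV. Construction of the Semantic Clusters

### A. Finding One Cluster

A *link system* $\mathcal Q$ is a finite nonempty family of positively weighted links, each a nonempty set of at most three items. Repeated links are allowed. We use the following notation.

- $V(\mathcal R)$ and $w(\mathcal R)$ are the union and total weight of a subfamily $\mathcal R$.
- $f(X)$ is the weight of the links contained in $X$.
- $\nu(v)$ is the weight of the links containing $v$, and $\nu(X)=\sum_{v\in X}\nu(v)$.
- $\operatorname{dist}_{\mathcal R}(u,v)$ is the least number of steps from $u$ to $v$, where each step stays within a link of $\mathcal R$.

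**Lemma 1.** *Let $T\ge12$ be an integer, and suppose $\nu(V(\mathcal Q))\le\Gamma^T\nu(v)$ for all $v\in V(\mathcal Q)$. Then there is a nonempty $S\subseteq V(\mathcal Q)$ such that*
$$f(S)\ge\frac{\nu(S)}{18\Gamma^2}\tag{5}$$
*and, for every $\mathcal D\subseteq\mathcal Q$,*
$$\sum_{\substack{u,v\in S\\ \operatorname{dist}_{\mathcal Q\setminus\mathcal D}(u,v)>10T}}\nu(u)\nu(v)\ \le\ 3e^8\,T\,\Gamma\,\nu(S)\,w(\mathcal D).\tag{6}$$

Thus $S$ is dense, and deleting a few links separates only a few of its pairs. The main point is the bound $10T$. Suppose $S$ has relative mass $y$. We grow balls around two of its members only until they have mass about $\sqrt y$, which takes $O(T)$ steps. The pairs between the two balls then have mass about $y$, and a deletion much lighter than $S$ cannot separate all of them.

### B. Covering the Graph

Call $x\in\mathbb R_{\ge0}^E$ a *certificate* for $F\subseteq E$ if every pseudometric $d$ on $V$ satisfies
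$$\min_{c\in V}\sum_i\deg_F(i)\,d(i,c)\le\sum_{e\in E}x_e\,d(e).$$
From now on put
$$T=15t,\qquad\Gamma=\lceil n^{3/T}\rceil,\qquad\Lambda=\lceil270e^8T^2\Gamma\rceil.$$

**Lemma 2.** *Given $\ell\in\mathbb R_{\ge0}^E$ with $\sum_e\ell_e=m$, one can find in polynomial time a partition of $E$ into parts $F_s$, with certificates $x^s$, such that:*

1. *each item meets $O(\Gamma^2\log^2n)$ parts, and there are $O((n/\delta)\Gamma^4\log^2n)$ parts;*
2. *$x^s_e\le\Lambda$ for all $s$ and $e$;*
3. *$\sum_s\langle x^s,\ell\rangle\le240Tm$.*

Both lemmas are proved in Appendix A.

### C. Optimization and Sampling (Proof of Theorem 1)

We first remove the dependence on $\ell$. Let $W=m\Lambda$, and apply Lemma 2 for $R=mW$ rounds. Let $X^r\in[0,W]^E$ be the sum of the certificates from round $r$. In round $r$, use lengths proportional to $\prod_{r'<r}(1+X^{r'}_e/W)$.

The sum of these products over $e$ starts at $m$ and grows by a factor of at most $1+240T/W$ per round. Since $1+z\ge2^z$ on $[0,1]$, every edge satisfies
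$$\frac1R\sum_rX^r_e\le\frac{W\log_2m}R+\frac{240T}{\ln2}\le400T.\tag{7}$$

We next reduce the number of parts. Put $M=\lceil\Lambda\ln n/T\rceil$. Make $M$ copies of every part from every round, and keep each copy independently with probability $1/R$.

We use two Chernoff bounds. A sum of independent variables in $[0,B]$ with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/(3B)}$. A sum of independent indicators with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. Each of the following therefore fails with probability at most $n^{-100}$.

- A given edge lies in at least $M/2$ kept parts. The mean is exactly $M$.
- The kept certificates sum to at most $800TM$ on a given edge. This uses (7) and $x_e^s\le\Lambda$.
- A given item meets $O(M\Gamma^2\log^2n)$ kept parts.
- The number of kept parts is $O(M(n/\delta)\Gamma^4\log^2n)$.

With probability at least $1/2$ they all hold, and they can be checked. Take the kept parts as $F_1,\dots,F_K$. The size bounds follow from $M=O(T\Gamma\log n)$, $T=O(\log n)$ and $\Gamma^5=O(n^{1/t})$.

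For arbitrary centers, the triangle inequality gives
$$U(h,c)=\frac2M\sum_s\sum_{ij\in F_s}\big(|h_i-c_s|+|h_j-c_s|\big)\ge P(h).$$
Applying the certificates to $d(i,j)=|h_i-h_j|$ gives centers among the codes with $U(h,c)\le1600T\,P(h)$. ∎

## V. Comparison with Center-Free Losses

The usual alternative to a unary loss is to keep a small weighted set of pairs. The next theorem determines the worst-case performance of both approaches. Center-free surrogates may use any pairs, including dissimilar ones.

**Theorem 3.** *Let $n$ be sufficiently large, let $\ln^5n\le L\le n$, and put $\tau=\log n/\log L$. Consider surrogates with at most $nL$ terms, with distortion taken over all metric spaces.*

1. *Every similarity graph has a unary surrogate of distortion $O(\tau)$ and a center-free surrogate of distortion $O(\tau^2)$.*
2. *For some similarity graph, every surrogate has distortion $\Omega(\tau)$, and every center-free surrogate has distortion $\Omega(\tau^2)$.*

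The proof is in Appendix B. A sparse set of pairs loses the factor $\tau$ twice. Its weights must be inflated to cover metrics in which the chosen pairs are unusually close. Those inflated weights are then charged in metrics in which the chosen pairs are unusually far apart.

## VI. Conclusion and Future Work

Every unweighted similarity graph has a multilabel description whose unary loss approximates the pairwise loss in all metrics at once. For the budgets in Theorem 3, its worst-case distortion has the optimal order, and center-free losses are quadratically worse. Under (2), the same description extends the Unary Upper Bound of [1] to pairwise supervision.

The constants are large, the construction is polynomial but not nearly linear in time, and we report no experiments. The triplet bound is informative when similar pairs are close compared with the margin. The lower bounds use graph metrics and do not apply to surrogates required to work only for Hamming or Euclidean codes. A faster construction and the best leading constant remain to be found.

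## Appendix A. Derivation of the Unary Upper Bound

### A. One Cluster (Proof of Lemma 1)

**Step 1: a density-maximal set.** Choose a nonempty $A\subseteq V(\mathcal Q)$ maximizing $f(A)/\nu(A)^{1+1/T}$. Links have at most three items, so $f(V(\mathcal Q))\ge\nu(V(\mathcal Q))/3$. Comparing $A$ with $V(\mathcal Q)$ gives
$$f(A)/\nu(A)\ge1/(3\Gamma).\tag{8}$$
Normalize by $\bar\nu=\nu/\nu(A)$, $\bar f=f/f(A)$ and $\bar w=w/f(A)$. In the rest of this proof, mass and weight refer to these normalized quantities. By maximality,
$$\bar f(X)\le\bar\nu(X)^{1+1/T}\qquad(X\subseteq A).\tag{9}$$

**Step 2: making closeness robust.** For a family $\mathcal R$ of links inside $A$, let $\kappa(\mathcal R)$ be the $\bar\nu\otimes\bar\nu$ mass of the pairs in $A^2$ at $\mathcal R$-distance at most $6T$. Choose $\mathcal R$ to maximize
$$\Psi(\mathcal R)=\bar w(\mathcal R)-(1-2/T)\,\bar\nu(V(\mathcal R))-\kappa(\mathcal R)/T.$$
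The family of all links inside $A$ has $\Psi\ge1/T$, and the empty family has $\Psi\le0$. So $\mathcal R$ is nonempty.

Deleting links cannot enlarge $V(\mathcal R)$ or $\kappa(\mathcal R)$. Maximality therefore gives
$$\bar w(\{\text{links of }\mathcal R\text{ meeting }X\})\ge(1-2/T)\,\bar\nu(X)\qquad(X\subseteq V(\mathcal R)),\tag{10}$$
$$\kappa(\mathcal R)-\kappa(\mathcal R\setminus\mathcal D)\le T\,\bar w(\mathcal D)\qquad(\mathcal D\subseteq\mathcal R).\tag{11}$$

**Step 3: a smallest dense cluster.** Call a nonempty $X\subseteq V(\mathcal R)$ *admissible* if all its pairs have $\mathcal R$-distance at most $2T$ and $\bar f(X)\ge\bar\nu(X)/(6\Gamma)$. Call $\mathcal R'\subseteq\mathcal R$ *thick* if each $v\in V(\mathcal R')$ lies in links of $\mathcal R'$ of total weight at least $\bar\nu(v)/2$.

In a thick family, every item is the center of an admissible ball of radius at most $T$. Indeed, let $B_r$ be its ball of radius $r$ in that family. The hypothesis on $\nu$ gives $1\le r\le T$ with $\bar\nu(B_r)\le\Gamma\bar\nu(B_{r-1})$. The links meeting $B_{r-1}$ weigh at least $\bar\nu(B_{r-1})/6$ and lie inside $B_r$, so $B_r$ is admissible.

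By (10), $\mathcal R$ is thick, so admissible sets exist. Let $S$ be one of least mass, and put $y=\bar\nu(S)$. Admissibility and (8) give (5).

**Step 4: deleting links.** Fix $\mathcal D\subseteq\mathcal Q$ and put $\varepsilon=\bar w(\mathcal D\cap\mathcal R)$. We claim that the pairs in $S^2$ at $(\mathcal R\setminus\mathcal D)$-distance more than $10T$ have mass at most $e^8T\varepsilon y$. By (8), this implies (6). The claim is immediate if $e^8T\varepsilon\ge y$, so assume
$$T\varepsilon<e^{-8}y.\tag{12}$$

Start from $\mathcal R\setminus\mathcal D$. While some remaining item $v\in V(\mathcal R)$ lies in remaining links of weight less than $\bar\nu(v)/2$, discard $v$ and those links. Let $Z$ be the set of discarded items. The links of $\mathcal R$ meeting $Z$ weigh at most $\varepsilon+\bar\nu(Z)/2$. By (10), they weigh at least $5\bar\nu(Z)/6$. Hence $\bar\nu(Z)\le3\varepsilon$.

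The surviving family is thick and has union $V(\mathcal R)\setminus Z$. Take $u\in S\setminus Z$, and let $x_r$ be the mass of its ball of radius $r$ in $\mathcal R\setminus\mathcal D$. By Step 3, its ball of radius $T$ contains an admissible set. The minimality of $S$ gives $x_T\ge y$.

For $r\ge T$ we have $\varepsilon\le x_r/T$. By (10), the ball of radius $r+1$ contains links of weight at least $(1-3/T)x_r$. Then (9) gives
$$x_{r+1}^{1+1/T}\ge(1-3/T)\,x_r.$$
Since $-\ln(1-3/T)\le4/T$ for $T\ge12$, it follows that
$$\ln\frac1{x_{r+1}}-4\le\frac{\ln(1/x_r)-4}{1+1/T}.$$
Iterating $T$ times and using $(1+1/T)^T\ge2$ gives $x_{2T}\ge e^{-4}\sqrt y$.

Now take $u,v\in S\setminus Z$, and let $B,B'$ be their balls of radius $2T$ in $\mathcal R\setminus\mathcal D$. Every pair in $B\times B'$ has $\mathcal R$-distance at most $2T+2T+2T=6T$. These pairs have mass at least $e^{-8}y$. By (11) and (12), one of them is still within distance $6T$ in $\mathcal R\setminus\mathcal D$. So $u$ and $v$ are within distance $10T$ there.

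Only pairs meeting $Z$ can be farther apart. Their mass is at most $6\varepsilon y$, which proves the claim. ∎

### B. Covering the Graph (Proof of Lemma 2)

**Length classes.** Let $b_i$ be the largest power of two not exceeding $\lceil\deg(i)/2\rceil$. Then $\deg(i)/4\le b_i\le n/2$. Let $N_i$ consist of the other endpoints of the $b_i$ shortest edges at $i$, and let $r_i$ be the largest length among these edges.

At least half the edges at $i$ have length at least $r_i$, so $\sum_i\deg(i)r_i\le4m$. Put
$$\ell'_{ij}=1+\ell_{ij}+r_i+r_j,\qquad\text{so that}\qquad\sum_e\ell'_e\le6m.$$
Split $E$ into the $O(\log n)$ classes $2^p\le\ell'_e<2^{p+1}$, and treat each class separately.

**Links.** Let $F$ be the unassigned edges of class $p$. For each $ij\in F$ with $i<j$, and each $a\in N_i$, create the link $\{a,i,j\}$ with weight $1/b_i$. This link *carries* the edges $ij$ and $ia$, counted with multiplicity. The following facts are immediate.

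- The two edges carried by a link have total $\ell$-length less than $2^{p+1}$.
- Each edge of $G$ is carried with total weight at most $1+4+4=9$.
- $\nu(v)\ge\deg_F(v)$, every positive $\nu(v)$ is at least $2/n$, and $\nu(V)\le3m$.

The last fact shows that Lemma 1 applies. Let $S$ be the resulting set, and put $\sigma=1/(18\Gamma^2)$.

**Extracting a part.** Starting from $S$, repeatedly remove an item $v$ whose links inside the current set weigh less than $\sigma\nu(v)$. By (5), this ends at a nonempty set $S'$ with $f(S')\ge\sigma\nu(S')$. Let the next part $F_s$ consist of the edges of $F$ inside $S'$. Remove them from $F$, rebuild the links, and repeat until $F$ is empty.

This removal destroys every link inside $S'$. So $\nu(v)$ is multiplied by at most $1-\sigma$ for each $v\in S'$, and it never increases for any item. Each item therefore belongs to $O(\sigma^{-1}\log n)$ sets $S'$ per class. Moreover,
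$$\sigma\nu(S')\le f(S')\le\sum_{i\in S'}\deg_F(i)\frac{|S'|}{b_i}\le\frac{4|S'|}\delta\,\nu(S'),$$
so $|S'|\ge\sigma\delta/4$. These two bounds prove property 1.

**The certificate.** By (6) with $\mathcal D=\emptyset$, each pair $(u,c)\in S^2$ is joined by a chain of at most $10T$ links. Choose one chain per pair. Let $x_e$ be the total number of times these chains carry $e$, where the chain for $(u,c)$ has coefficient $\deg_{F_s}(u)\nu(c)/\nu(S)$. Let $\mathcal X$ be the convex hull of all vectors obtained in this way.

Every $x\in\mathcal X$ is a certificate for $F_s$. To see this, bound the minimum over centers by their $\nu$-weighted average over $S$, and apply the triangle inequality along the chains. Also,
$$\langle x,\ell\rangle\le2|F_s|\cdot10T\cdot2^{p+1}\le40T\sum_{e\in F_s}\ell'_e.$$
Summing over the parts gives property 3.

For property 2, take any $z\in\mathbb R_{\ge0}^E$. Define the $z$-length of a link as the sum of $z$ over the edges it carries. Let $\mathcal D_\theta$ be the links of $z$-length greater than $\theta$. For each $(u,c)$, choose a chain of at most $10T$ links that minimizes the largest $z$-length of a link, and call this minimum $\theta_{uc}$, with $\theta_{uu}=0$.

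We have $\theta_{uc}>\theta$ exactly when $\operatorname{dist}_{\mathcal Q\setminus\mathcal D_\theta}(u,c)>10T$. Integrating (6) over $\theta\ge0$ gives
$$\sum_{u,c\in S}\nu(u)\nu(c)\,\theta_{uc}\le3e^8T\Gamma\,\nu(S)\cdot9\sum_ez_e.$$
Since $\deg_{F_s}(u)\le\nu(u)$, the chosen chains show that
$$\min_{x\in\mathcal X}\langle x,z\rangle\le\Lambda\sum_ez_e.\tag{13}$$
This holds for every $z\ge0$. By the minimax theorem, some $x\in\mathcal X$ has all entries at most $\Lambda$.

### C. Running Time (Completion of Lemma 2)

It remains to replace the three extremal choices in Lemma 1 by local improvements. Maintain $A$, $\mathcal R$ and $S$ so that the ratio $f/\nu^{1+1/T}$ of $A$ is at least that of $V(\mathcal Q)$, $\Psi(\mathcal R)>0$, and $S$ is admissible. These conditions already imply (8) and (5). Start with all items and all links, and look for $S$ as in Step 3.

For the current $S$, finding $x\in\mathcal X$ with entries at most $\Lambda$ is a polynomial-size linear program, with one flow through $10T$ layers for each pair. If it is feasible, the part and its certificate are ready. Otherwise, either $\mathcal D=\emptyset$ violates (6), or a dual solution $z$ violates (13). In the latter case, one of the polynomially many sets $\mathcal D_\theta$ violates (6).

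Steps 3 and 4 use (9), (10), (11) and the minimality of $S$ only for sets that they compute explicitly. So if Step 3 fails, or if Step 4 is run on a violating $\mathcal D$, we obtain one of the following.

- **A violation of (9).** Replace $A$ by the violating proper subset. Reset $\mathcal R$ to all links inside it, and recompute $S$.
- **A violation of (10) or (11).** Delete the corresponding links from $\mathcal R$, which increases $\Psi$, and recompute $S$.
- **A lighter admissible set.** Use it as $S$.

The set $A$ shrinks at most $n$ times. Between those changes, $\mathcal R$ shrinks at most $|\mathcal Q|$ times. Between changes of $\mathcal R$, the value $\nu(S)$ strictly decreases. It is a multiple of $2^{-\lfloor\log_2n\rfloor}$ in $[0,3m]$, so it takes polynomially many values. The procedure therefore runs in polynomial time. ∎

## Appendix B. Derivation of the Optimal Trade-offs

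### A. Upper Bounds (Proof of Theorem 3, Part 1)

Take $t=\lceil30\tau\rceil$. For large $n$ we have $t\le\log_2n$, and any fixed multiple of $n^{3/t}\log^4n$ is at most $L$. Theorem 1 gives the unary surrogate.

To remove the centers, we replace each cluster by a de Bruijn-type approximator of its average distance, in the spirit of [9]. Put
$$a_s=\sum_ia_{is},\qquad U_s=\inf_c\sum_ia_{is}|h_i-c|.$$
Divide $[0,1)$ into intervals of lengths $a_{is}/a_s$, and let $\phi(x)=h_i$ on the interval of $i$. Every nonempty interval has length at least $n^{-2}$. With $b=\lceil n^{2/t}\rceil$, define
$$H_s=\int_0^1|\phi(x)-\phi(bx\bmod1)|\,dx.$$
This is a center-free loss with at most $b+1$ terms per member of the cluster.

Multiplication by $b$ modulo 1 preserves Lebesgue measure, so $H_s\le2U_s/a_s$. For intervals $I,J$ with $|I|\ge b^{-t}$, the set of $x\in I$ with $b^tx\bmod1\in J$ has measure at least $\lfloor|I|b^t\rfloor b^{-t}|J|\ge|I||J|/2$. The triangle inequality along $t$ steps now gives
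$$tH_s\ge\frac12\sum_{i,j}\frac{a_{is}a_{js}}{a_s^2}|h_i-h_j|\ge\frac{U_s}{2a_s}.$$
Thus $2t\sum_sa_sH_s$ lies between $\sum_sU_s$ and $4t\sum_sU_s$. It has distortion $O(t^2)$ and $O(n^{1+3/t}\log^4n)$ terms, which is at most $nL$. ∎

### B. Lower Bounds (Proof of Theorem 3, Part 2)

Put $D=L^5$ and $\gamma=\lfloor\tau/10\rfloor$. Then $D^\gamma\le\sqrt n$ and $\gamma\le L$. Distortion is always at least 1, so we may assume $\gamma\ge4$.

**The graph.** We construct a graph $G$ without isolated items that has three properties.

- (a) It has $m\ge nD/4$ edges and maximum degree at most $2D$.
- (b) It has no cycle of length at most $\gamma$.
- (c) For every graph $H_0$ on $V$ with at most $nL$ edges and maximum degree at most $D$, at most $m/2$ edges of $G$ join items at $H_0$-distance less than $\gamma$.

Start with the random graph of edge probability $D/n$. With probability tending to 1, all degrees lie in $[D/2,2D]$ and there are at least $nD/3$ edges. The expected number of cycles of length at most $\gamma$ is at most $\sqrt n$, so with probability tending to 1 there are at most $n$ of them.

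A fixed $H_0$ has at most $nD^\gamma\le n^{3/2}$ pairs at distance less than $\gamma$. The expected number of random edges among them is at most $D\sqrt n$. For large $n$, the Chernoff bound shows that this number exceeds $nD/8$ with probability at most $2^{-nD/8}$. There are at most $n^{2nL}$ choices of $H_0$, so a union bound covers all of them.

Finally, delete edges from short cycles one at a time. This takes at most $n$ deletions and isolates no item. The remaining graph satisfies (a)–(c).

**Arbitrary surrogates.** We adapt the girth argument used for spanners and distance oracles [14]. Suppose a surrogate has distortion $q$. Take the metric space $V$ with distance $\min(\operatorname{dist}_G,\gamma)$, put $h_i=i$, and place the centers optimally. The surrogate has value at most $qm$.

For each term of length less than $\gamma$, mark a shortest path in $G$ between the positions of its endpoints. At most $nL\gamma\le m/2$ edges are marked.

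Now regard the terms as the edges of a graph on the items and centers, with their current lengths. Let $d'$ be its shortest-path pseudometric, truncated at $\gamma$. No term becomes longer under $d'$, so (1) gives $P(d')\le qm$.

An unmarked edge $uv$ of $G$ has $d'(u,v)=\gamma$. Otherwise there would be a marked walk from $u$ to $v$ with fewer than $\gamma$ edges, contradicting (b). Hence $P(d')\ge\gamma m/2$, and $q\ge\gamma/2$.

**Center-free surrogates.** Let $H$ be center-free, with distortion $q$ and total coefficient $B$ on pairs of distinct items. We may assume $q\le\gamma^2\le L^2$. Applying (1) to the cut that separates one item from the rest shows that the coefficients at each item sum to at most $2qD$.

At most $2n/L^4$ items occur in more than $D$ terms. The terms meeting these items have total coefficient at most
$$4nqD/L^4\le16m/L^2.$$
Let $H_0$ be the graph formed by the other terms, and put $d_1=\min(\operatorname{dist}_{H_0},\gamma)$. By (c) and (1),
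$$\gamma m/2\le P(d_1)\le H(d_1)\le B+16\gamma m/L^2\le B+m.$$
Therefore $B\ge\gamma m/4$.

For the second metric, consider each term whose endpoints are joined in $G$ by a path with fewer than $\gamma/2$ edges. By (b), this path is unique. Give all edges of these paths length $\gamma/2$, and give the other edges of $G$ length 1. Let $d_2$ be the resulting shortest-path metric, truncated at $\gamma/2$.

Every term of $H$ has $d_2$-length $\gamma/2$, while $P(d_2)\le m+nL\gamma^2/4\le2m$. Hence
$$B\gamma/2=H(d_2)\le2qm.$$
Together with $B\ge\gamma m/4$, this gives $q\ge\gamma^2/16$. ∎
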